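# A Rigidity Theorem for the Generalized Natural Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Natural Gradient (gNG) of Morimura et al. combines the Fisher Information Matrices (FIMs) of the policy and of the stationary state distribution as $F_a+\iota F_s$. One might hope to improve it by using another matrix mean, or by adapting $\iota$ to the matrices. We show that, for exact gradient flows with tabular policies, either change forfeits global convergence. Consider any locally Lipschitz rule that builds a metric from the two FIMs alone and respects reparametrization. When the number of policy parameters is at least an absolute constant, its flow reaches the optimal average reward on every ergodic MDP if and only if the rule is a gNG with constant $\iota\ge0$, up to a scalar learning rate. Every other rule can be trapped, from an open set of initial policies, arbitrarily near the worst reward. For geometric and harmonic means, seven states suffice and no step size helps. We also find the critical exponent for positive piecewise constant schedules $\iota(t)$. Convergence holds if the product of the upward jump ratios is $O(t)$, and it can fail at $O(t^{1+\epsilon})$ for every $\epsilon>0$.

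## 1 Introduction

Natural gradient learning [1] requires a metric, and policy gradient reinforcement learning offers two. Kakade's FIM for the policy gives the Natural Policy Gradient (NPG) [2]. The FIM of the stationary state-action distribution gives the Natural State-action Gradient (NSG) [3]. Since the better choice depends on the task, Morimura et al. [4] interpolated linearly between the two with a parameter $\iota$. They derived an actor-critic algorithm for the resulting gNG and left the analysis of the gNG itself for future work. In this paper we ask whether their family of metrics can be enlarged.

The closest later results are positive. Müller and Montúfar [5] identified the NPG and NSG flows of discounted MDPs as Hessian gradient flows in the sense of [6] and proved their global convergence. Müller, Çaycı and Montúfar [7] quantified the rate for the NSG. These works give sufficient conditions on a metric and do not decide which combinations of the FIMs converge. Existing characterizations of metrics on policies [8, 9] rest on invariance axioms rather than convergence. Known failures of tabular policy gradients have other causes, such as the Euclidean metric [10] or sampling noise [11]. The nearest ideas we know from elsewhere are that an oscillating preconditioner can defeat Adam [12], and that jumps between Lyapunov functions govern the stability of switched systems [13].

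We prove a converse to the convergence theory. After the background in Section 2, Section 3 constructs MDPs on which $F_a^{-1}F_s$ approximates a prescribed matrix. Section 4 uses them to show that nonlinear combinations can be trapped once there are three policy parameters (Theorem 1). Above an absolute number of parameters, so can every rule that adapts $\iota$ to the FIMs (Theorem 2). In that case the MDP drives the rule into a self-sustained oscillation, which pushes down the probability of the rewarding action. Theorem 3 treats prescribed schedules. Section 5 gives an explicit example in which the NPG and NSG flows both reach the optimum but their average does not. All results concern exact gradients and tabular policies.

## 2 Background of the Generalized Natural Gradient

We fix the setting and recall why the gNG converges.

### 2.1 Policy Gradient Reinforcement Learning

An MDP has finite state and action sets and expected rewards $r(s,a)$. As in [4], the number of actions may depend on the state.

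**Assumption 1** *The policy $\pi_\theta$ is a tabular softmax with one logit per state fixed at zero. Thus $\theta\in\mathbb R^n$, where $n=\sum_s(|\mathcal A_s|-1)$.*

**Assumption 2** *The Markov chain of every $\pi_\theta$ is irreducible and aperiodic.*

Every MDP below satisfies both assumptions. Let $d_\theta$ be the stationary distribution, $\mu_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$, and $\eta(\theta)=\mathbb E_{\mu_\theta}[r]$. Write $\eta^+=\sup\eta$ and $\eta^-=\inf\eta$. When these differ, the *normalized reward* is $\hat\eta=(\eta-\eta^-)/(\eta^+-\eta^-)$.

We say that a method **can be trapped** if, for every $\xi>0$, there are an MDP and a nonempty open set of initial parameters from which $\hat\eta\le\xi$ holds for all time.

### 2.2 Convergence of the gNG

Define
$$F_a=\mathbb E_{\mu_\theta}[\nabla\ln\pi_\theta\,\nabla\ln\pi_\theta^\top]\succ0,\qquad F_s=\mathbb E_{d_\theta}[\nabla\ln d_\theta\,\nabla\ln d_\theta^\top],\qquad K=F_a^{-1}F_s .$$
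The gNG is
$$\omega_\iota=(F_a+\iota F_s)^{-1}\nabla\eta=(I+\iota K)^{-1}\omega_0 .$$
The NPG is $\omega_0$ and the NSG is $\omega_1$.

A *schedule* $\iota(t)$ is a positive piecewise constant function with finitely many jumps in each bounded interval. Let $\Lambda(t)$ be the product of the ratios $\iota(\tau+)/\iota(\tau-)$ over its upward jumps at times $\tau\le t$. For a constant $\iota\ge0$, put $\Lambda=1$. The next bound is the Lyapunov argument of [5, 6, 7], with jumps handled as in [13].

**Proposition 1** *For a schedule or a constant $\iota\ge0$, the flow $\dot\theta=\omega_{\iota(t)}(\theta)$ exists for all time and satisfies*
$$\eta^+-\eta(\theta_T)\le\frac{\max_{s,a}\ln\frac1{\pi_{\theta_0}(a|s)}+\iota(0)\max_s\ln\frac1{d_{\theta_0}(s)}}{\int_0^T\Lambda(t)^{-1}dt}.$$

**Proof:** Put $f=\omega_\iota^\top\nabla(\ln\pi_\theta+\iota\ln d_\theta)$. Then $\mathbb E_{\mu_\theta}f=0$, and the definition of $\omega_\iota$ gives $\sum_{s,a}(r-f)\nabla\mu_\theta=0$.

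The $n$ vectors $\partial_i\mu_\theta$ are independent. They lie in the space of zero-sum solutions of the balance equations, which has dimension $n$ by irreducibility. Hence they span $\mu_{\bar\theta}-\mu_\theta$ for every $\bar\theta$, and so $\mathbb E_{\mu_{\bar\theta}}f=\eta(\bar\theta)-\eta(\theta)$.

Consequently
$$\Phi=\mathbb E_{\mu_{\bar\theta}}\ln\frac{\pi_{\bar\theta}}{\pi_\theta}+\iota\,\mathbb E_{d_{\bar\theta}}\ln\frac{d_{\bar\theta}}{d_\theta}$$
satisfies $\dot\Phi=\eta(\theta)-\eta(\bar\theta)$ between jumps. Both terms of $\Phi$ are nonnegative, so $\Phi/\Lambda$ does not increase at a jump. Thus $\Phi$ is bounded on bounded intervals, which keeps $\theta$ bounded there. Since $\eta$ is nondecreasing along the flow,
$$0\le\Phi(0)-\big(\eta(\bar\theta)-\eta(\theta_T)\big)\int_0^T\Lambda^{-1}dt.$$
The numerator in the statement bounds $\Phi(0)$. Take the supremum over $\bar\theta$. $\square$

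## 3 Combination Rules and Test MDPs

We first describe all ways of combining the two FIMs. We then construct the MDPs used to test them.

### 3.1 Definition of a Combination Rule

A **combination rule** in dimension $n$ is a locally Lipschitz map $\mathcal G$ from pairs of $n\times n$ matrices $A\succ0$, $S\succeq0$ to positive definite matrices, such that
$$\mathcal G(M^\top AM,M^\top SM)=M^\top\mathcal G(A,S)M\quad\text{for all invertible }M. \tag{1}$$
Its flow is $\dot\theta=\mathcal G(F_a,F_s)^{-1}\nabla\eta$. Condition (1) makes the flow independent of the parametrization. Examples are the weighted geometric and harmonic means [14] of $F_a$ and $F_a+F_s$, and adaptive choices such as $\iota=1/(1+\operatorname{tr}K)$.

Taking $M$ to be a diagonal sign matrix shows that
$$\mathcal G(I,\operatorname{diag}x)=\operatorname{diag}(g_1(x),\dots,g_n(x)),\qquad g_i(x)>0.$$
Taking permutation matrices shows that the $g_i$ are permuted along with the $x_i$.

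For $x$ with distinct positive entries, let $P_x$ be the polynomial of degree less than $n$ with $P_x(x_i)=g_i(x)$. It does not depend on the order of the entries. For any real matrix $K$ with these eigenvalues, put $\Gamma(K)=P_x(K)$. The map $\Gamma$ is continuous and has invertible values on the open set of such matrices. Simultaneous diagonalization of $F_a$ and $F_s$ gives
$$\mathcal G(F_a,F_s)^{-1}\nabla\eta=\Gamma(K)^{-1}\omega_0 \tag{2}$$
whenever $K=F_a^{-1}F_s$ belongs to this set.

### 3.2 Realizing a Prescribed Matrix

Divide the coordinates into *sources* $k=1,\dots,m$, *inner* coordinates $j=m+1,\dots,n-1$, and the *target* $n$. Here $1\le m\le n-2$. A **blueprint** consists of:

- numbers $x_1,\dots,x_m>0$, $x_n\ge0$ and $b>0$, and real numbers $B_{jk}$;
- a finite set $\mathcal L$ and weights $N_j(\ell)\ge0$ with $\sum_jN_j(\ell)>0$ for each $\ell\in\mathcal L$;
- an inner index $J$ and an element $\ell^\circ\in\mathcal L$ on which only $J$ has positive weight;
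- a vector $R\in\mathbb R^n$ with $R_n>0$.

Let $Q_\theta(j|\ell)=N_j(\ell)e^{\theta_j}/\sum_{j'}N_{j'}(\ell)e^{\theta_{j'}}$. Define the matrix $K^0(\theta)$ by
$$\begin{aligned}
(K^0w)_k&=x_kw_k,\\
(K^0w)_j&=\sum_kB_{jk}w_k+\sum_{\ell\in\mathcal L}N_j(\ell)\sum_{j'}Q_\theta(j'|\ell)w_{j'},\\
(K^0w)_n&=b(w_m+w_J)+x_nw_n .
\end{aligned}\tag{3}$$
Let $\Omega_L$ be the set on which all the linear forms
$$\theta_i\ \ (1\le i\le n),\qquad\theta_m-\theta_k\ \ (k<m),\qquad\theta_n-\theta_m-\theta_J \tag{4}$$
are less than $-L$. The set $\Omega_0$ is a nonempty open convex cone, and $\Omega_L+\Omega_0\subset\Omega_L$.

**Lemma 1** *For every blueprint and $\delta>0$, there are $L>0$ and an MDP, with $n$ two-action states and at most $m+|\mathcal L|+2$ one-action states, such that throughout $\Omega_L$*
$$\|K-K^0\|\le\delta,\qquad\|\omega_0-R\|\le\delta,\qquad\hat\eta\le(2+b+x_n)\frac{\sum_{k\le m}|R_k|}{R_n}+\delta. \tag{5}$$

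**Proof:** *Construction.* The states are a hub $o$, decision states $c_1,\dots,c_n$, and leaves. The leaves are $\ell_1,\dots,\ell_m,\ell_n$ and the elements of $\mathcal L$. Omit $\ell_n$ if $x_n=0$.

At $c_i$, action 1 has probability $p_i=\sigma(\theta_i)$, where $\sigma(t)=1/(1+e^{-t})$, and pays $R_i$. All other rewards are zero. For small $\beta>0$ and large $H$, the transitions are as follows.

- The hub leads to each of $o,c_1,\dots,c_m,c_n$ with probability $\gamma=1/(m+2)$.
- Action 1 at $c_m$ leads to each inner state $c_j$ with probability $\beta$.
- Action $a$ at $c_i$ leads to leaf $\ell$ with probability $N_{ia}(\ell)/H$. The remaining probability goes to the hub.
- A leaf leads to the hub with probability $1/H$ and otherwise to itself.

Put $B'_{jk}=B_{jk}-\mathbf 1_{k=m}\sum_\ell N_j(\ell)$, and write $t_\pm=\max(\pm t,0)$. The only nonzero weights are
$$N_{k1}(\ell_k)=x_k,\qquad N_{n1}(\ell_n)=x_n,\qquad N_{n1}(\ell^\circ)=b,$$
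$$N_{j1}(\ell_k)=(B'_{jk})_+,\qquad N_{j0}(\ell_k)=(B'_{jk})_-,\qquad N_{j1}(\ell)=N_j(\ell)\quad(\ell\in\mathcal L).$$
The chain is irreducible and has a self-loop, so Assumption 2 holds.

*Stationary distribution.* We have $d_\theta=\nu/Z$, where $\nu$ is the expected number of visits per visit to the hub and $Z=\sum_s\nu(s)\ge1$. Explicitly, $\nu(o)=1$, $\nu(c_k)=\nu(c_n)=\gamma$, $\nu(c_j)=\gamma\beta p_m$, $\nu(\ell_n)=\gamma p_nx_n$, and
$$\begin{aligned}
\nu(\ell_k)&=\gamma\Big(p_kx_k+\beta p_m\sum_j\big[p_j(B'_{jk})_++(1-p_j)(B'_{jk})_-\big]\Big),\\
\nu(\ell)&=\gamma\Big(\beta p_m\sum_jp_jN_j(\ell)+\mathbf 1_{\ell=\ell^\circ}\,bp_n\Big)\qquad(\ell\in\mathcal L).
\end{aligned}$$
It follows that $\partial_i\nu(s)=\nu(c_i)p_i(1-p_i)D_i(s)$, where $D_i(s)=N_{i1}(s)-N_{i0}(s)+O(\beta)$. Here $N_{ia}$ is zero off the leaves, and the error is uniform in $\theta$ and occurs only for $i=m$.

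The matrix $F_a$ is diagonal with entries $d_\theta(c_i)p_i(1-p_i)$. Since $\nabla\ln d_\theta$ has mean zero, and since $\eta=Z^{-1}\sum_i\nu(c_i)p_iR_i$, we obtain
$$(Kw)_i=\sum_sD_i(s)\,w^\top\nabla\ln d_\theta(s),\qquad(\omega_0)_i=R_i+O(\beta)-\eta\sum_sD_i(s). \tag{6}$$

*The limit.* Fix $\beta$ and let $L\to\infty$. Uniformly on $\Omega_L$, the quantities $p_i$, $p_m/p_k$ for $k<m$, and $p_n/(p_mp_J)$ tend to zero. So do $\eta$ and $\nabla\ln Z$. Up to $o(\|w\|)$, the function $w^\top\nabla\ln d_\theta$ therefore equals

- $w_m$ at the inner decision states;
- $w_k$ at $\ell_k$, and $w_n$ at $\ell_n$;
- $w_m+\sum_jQ_\theta(j|\ell)w_j$ at $\ell\in\mathcal L$;
- zero elsewhere.

Substitution in (6) gives $K=K^0+O(\beta)+o(1)$ and $\omega_0=R+O(\beta)+o(1)$.

Finally, $0\ge\eta^-\ge-\gamma\sum_k|R_k|-O(\beta)$. Sending $p_n\to1$ and the other $p_i\to0$ gives $\eta^+\ge\gamma R_n/(2+b+x_n)$. Use $\hat\eta\le(|\eta|+|\eta^-|)/\eta^+$, and choose first $\beta$ small and then $L$ large. $\square$

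A **$\delta$-path** of a vector field $W$ is an absolutely continuous curve with $\|\dot\theta-W\|\le\delta$ almost everywhere. We will use Lemma 1 through the following observation.

**Confinement.** Let $W^0$ be a method's direction with $(K^0,R)$ substituted for $(K,\omega_0)$. Suppose that the direction is continuous near the closure of the set of substituted values. Suppose also that, for some $\delta$ and $C$, the $\delta$-paths of $W^0$ from an open set meeting every $\Omega_L$ raise each form in (4) by at most $C$. If Lemma 1 is applied with enough accuracy, the true flow is a $\delta$-path while it is in $\Omega_L$. Started in that open set and in $\Omega_{L+C+1}$, it therefore never leaves $\Omega_L$.

## 4 Rigidity of the Generalized Natural Gradient

We show that a convergent rule must be linear, and then that its weight must be constant.

### 4.1 Nonlinear Combinations

**Theorem 1** *Let $n\ge3$, and let $\mathcal G$ be a combination rule for which some $P_x$ has degree at least two. Then its flow can be trapped, on MDPs with $2n+1$ states. The same MDPs and initial sets trap the iteration $\theta\leftarrow\theta+\alpha_t\mathcal G(F_a,F_s)^{-1}\nabla\eta$ for every choice of step sizes $\alpha_t\ge0$.*

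**Proof:** Three of the points $(x_i,g_i(x))$ are not collinear. Order the entries so that the divided difference $P_x[x_{n-2},x_{n-1},x_n]$ is nonzero.

Take $m=n-2$, $J=n-1$, $\mathcal L=\{\ell^\circ\}$, $N_J(\ell^\circ)=x_{n-1}$ and $b=1$. Let $B_{Jm}=B$ and let the other $B_{Jk}$ vanish. Then $K^0$ is constant. It is the direct sum of $\operatorname{diag}(x_1,\dots,x_{n-3})$ and
$$\begin{pmatrix}x_{n-2}&0&0\\B&x_{n-1}&0\\1&1&x_n\end{pmatrix}.$$

Fix $w\in\Omega_0$ and set $R=P_x(K^0)w$. For the sources, $R_k=g_k(x)w_k$, which does not depend on $B$. The formula for a polynomial of a triangular matrix [15] gives
$$R_n=\big(B\,P_x[x_{n-2},x_{n-1},x_n]+P_x[x_{n-2},x_n]\big)w_{n-2}+P_x[x_{n-1},x_n]\,w_{n-1}+g_n(x)w_n .$$
Since $B$ may have either sign, we can make $R_n$ positive and arbitrarily large. The bound on $\hat\eta$ in (5) is then arbitrarily small.

For small $\delta$, (2) and (5) show that the update direction is close to $\Gamma(K^0)^{-1}R=w$ throughout $\Omega_L$. It therefore lies in $\Omega_0$. Neither the flow nor any step can leave $\Omega_L$. $\square$

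**Corollary 1** *Let $\mathcal G(A,S)=A\,f(A^{-1}S)$, where $f$ is smooth, positive and not affine on $[0,\infty)$. This rule can be trapped on seven-state MDPs, for all step sizes. If actions may be duplicated, the uniform initial policy is trapped too.*

**Proof:** Apply Theorem 1 with $n=3$. For the last claim, replace action 0 at $c_i$ by $M_i$ copies, where $(-\ln M_i)_i\in\Omega_L$. The new directions, which redistribute probability among copies, are $F_a$-orthogonal to the old ones. Both $F_s$ and $\nabla\eta$ vanish on them. Hence the copies stay equally likely, and the total action probabilities evolve as before. $\square$

For $0<\lambda<1$, this covers the geometric means $f(x)=(1+x)^\lambda$. It also covers every mixture of directions $(1-\lambda)\omega_0+\lambda\omega_1$, which corresponds to a harmonic mean.

### 4.2 An Auxiliary Oscillator

Theorem 1 does not apply to a linear rule whose weight depends on the spectrum of $K$. To trap such a rule, we keep its weight from settling. The next lemma supplies an oscillator whose velocity depends only on one increasing function of its position.

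**Lemma 2** *There are univariate polynomials $h=(h_1,h_2,h_3)$, a finite sum*
$$U(z)=\sum_\ell\Delta_\ell\,\sigma(z_{j(\ell)}-\tau_\ell),\qquad\Delta_\ell>0,$$
*a nonempty open set $O\subset\mathbb R^3$, and constants $\delta_0,c_0,C_0>0$ with the following property. Every $\delta_0$-path of $h(U(z))$ starting in $O$ satisfies*
$$\|z(t)\|\le C_0,\qquad\int_0^tU\,dz_1\ge c_0t-C_0,\qquad\int_0^tU\,dz_2\le C_0-c_0t. \tag{7}$$

**Proof:** *(i) A piecewise linear cycle.* Consider
$$u=z_1+\max(z_2,0)+\min(z_3,0),\qquad\dot z=\big(\operatorname{sgn}u,\ \varphi(u),\ -\varphi(-u)\big).$$
Here $\varphi$ equals $2,\,-0.9,\,-6.4,\,-2$ on $(-\infty,0),\,(0,1),\,(1,2),\,(2,\infty)$, respectively. The system is invariant under the reflection $z\mapsto(-z_1,-z_3,-z_2)$.

Start at $(-v,0,y)$ with $(v,y)$ near $(3,8.7)$. The motion has five stages, with these values at the end of each:

| Stage ends when | $\dot u$ | $u$ | $z_2$ | $z_3$ |
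|---|---|---|---|---|
| $u=0$ | $1$ | $0$ | $2v$ | $y+2v+3.3$ |
| $z_2=0$ | $0.1$ | $2v/9$ | $0$ | $y-22v/9+3.3$ |
| $u=1$ | $1$ | $1$ | $0.2v-0.9$ | $y-2v+1.3$ |
| $u=2$ | $1$ | $2$ | $0.2v-7.3$ | $y-2v-0.7$ |
| $z_3=0$ | $1$ | $1.65-v+y/2$ | $2.2v-y-6.6$ | $0$ |

The last point is the reflection of $(-v',0,y')$, where
$$\binom{v'}{y'}=\begin{pmatrix}-1&0.5\\-2.2&1\end{pmatrix}\binom vy+\binom{1.65}{6.6}. \tag{8}$$
This map fixes $(3,8.7)$, and the square of its matrix is $-0.1I$. Thus the system has an attracting periodic orbit. On it, $\oint u\,dz_1=\oint|u|\,dt>0$ and $\oint u\,dz_2=\oint u\varphi(u)\,dt<0$.

*(ii) Removing the discontinuities.* For small $\rho$, interpolate the velocity linearly in $u$ on each layer $|u-k|\le\rho$, $k=0,\pm1,\pm2$. This preserves the symmetry and makes the vector field Lipschitz.

The orbit changes the signs of $z_2$ and $z_3$ only near $u=\pm3$ and $u=\pm2/3$, outside the layers. During a crossing of a layer, $|\dot u|\ge0.1$ and $dz/du$ depends only on $u$. The displacement across the layer is therefore independent of $(v,y)$, and interpolation changes it by $O(\rho)$. So the matrix in (8) is unchanged, and the constant vector changes by $O(\rho)$. The attracting orbit and the signs of both integrals persist.

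*(iii) Robustness.* Choose a small neighborhood of the orbit and a time $T$ at which the exact flow has carried the closure of that neighborhood into its interior. Apply Gronwall's inequality on successive intervals of length $T$. For small enough $\delta$, all $\delta$-paths from the neighborhood remain as close to the orbit as we wish. Over each period they are also close to a time shift of the periodic solution. Summing over periods gives (7), with $u$ in place of $U$.

*(iv) Approximation.* Work in a cube containing these paths in its interior. Each of the three summands of $u$ is a continuous nondecreasing function of one variable. Up to a constant, it is uniformly approximable by a positive combination of functions $\sigma(M(z_j-\tau))$ with a common large $M$. To see this, convolve with the logistic kernel and take Riemann sums. The velocity is a continuous function of $u$ and is uniformly approximable by polynomials.

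For accurate approximations, $\delta/2$-paths of the new field are $\delta$-paths of the old one while in the cube, so they never leave it. The integrals change by an arbitrarily small multiple of $t$. The additive constant is absorbed into the polynomials and changes the integrals by a bounded amount. Rescaling $z$ and $t$ by $M$ gives the stated form. $\square$

### 4.3 Adaptive Weights and the Main Theorem

Let $n_0=5+\max(1,\deg h_1,\deg h_2,\deg h_3)$. This is an absolute constant.

**Theorem 2** *Let $n\ge n_0$. Every combination rule in dimension $n$ satisfies exactly one of the following.*

*(a) $\mathcal G(A,S)=c(A,S)\,(A+\iota S)$ for a constant $\iota\ge0$ and a positive scalar function $c$. Its flow approaches $\eta^+$ on every MDP with $n$ parameters, from every initial parameter.*

*(b) Its flow can be trapped, on MDPs with at most two actions per state.*

**Proof:** A rule of the form (a) traverses the orbits of the gNG at a different speed. It converges by Proposition 1, so (b) fails for it.

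Conversely, suppose that (b) fails. By Theorem 1, $P_x(t)=a_0(x)+a_1(x)t$ for every $x$. The coefficients are locally Lipschitz and never both zero. We claim that the ratio $[a_0:a_1]$ is constant.

The claim implies (a). Write the constant ratio as $[\bar a_0:\bar a_1]$. By continuity,
$$g_i(x)(\bar a_0+\bar a_1x_j)=g_j(x)(\bar a_0+\bar a_1x_i)$$
for all nonnegative $x$. Since every $g_i$ is positive, $\bar a_0+\bar a_1t$ has no root in $[0,\infty)$. Thus $\iota=\bar a_1/\bar a_0\ge0$, and $g_i(x)/(1+\iota x_i)$ is independent of $i$. By (1), this is (a).

Suppose now that the ratio is not constant. The set $0<x_1<\dots<x_n$ is connected, so $\iota=a_1/a_0$ is not locally constant on $\{a_0\ne0\}$. A Lipschitz function that is nonconstant on a box has a nonzero partial derivative somewhere. After permuting the entries, we obtain $x$ with
$$a_0(x)\ne0,\qquad\iota_0=\iota(x),\qquad\iota'=\partial\iota/\partial x_{n-1}(x)\ne0.$$
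All the numbers $1+\iota_0x_i=g_i(x)/a_0(x)$ are nonzero. We build a trap using a small $\epsilon>0$. Implied constants below do not depend on $\epsilon$, $B$ or $\theta$.

*(i) The weights.* Take $m=n-5$ and $b=1$, and use the entries $x_1,\dots,x_m,x_n$ of $x$ in the blueprint. Call $m+1,m+2,m+3$ the *drivers*, and use them to index the three coordinates in Lemma 2. Write $*$ for the remaining inner index, $n-1$.

Give each of the four inner indices $j$ an element of $\mathcal L$ of its own, with weight $x_j$. For each summand $\ell$ of $U$, add an element with
$$N_*(\ell)=\epsilon\Delta_\ell,\qquad N_{j(\ell)}(\ell)=\epsilon^2\Delta_\ell e^{\tau_\ell}.$$
For the drivers, put $z_j=\theta_*-\theta_j-\ln\epsilon$. Then $Q_\theta(*|\ell)=\sigma(z_{j(\ell)}-\tau_\ell)$.

The matrix $K^0$ is block triangular, so its spectrum does not depend on $B$ or $J$. Its inner block is within $O(\epsilon)$ of a diagonal matrix with distinct entries. Up to $O(\epsilon^2)$, that block is triangular, with diagonal entries $x_j$ for the drivers and $x_*+\epsilon U(z)$ for $*$. The spectrum of $K^0$ is therefore $x+\epsilon U(z)e_*+O(\epsilon^2)$. Evaluating $\iota$ there gives, uniformly in $z$,
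$$\iota=\iota_0+\epsilon\iota'U(z)+o(\epsilon). \tag{9}$$

Consider an $\epsilon^2$-path of $W^0=\Gamma(K^0)^{-1}R$ with $z(0)\in O$. Change time by the factor $|a_0|$, which is bounded above and away from zero. Then $\dot\theta=w+O(\epsilon^2)$, where
$$(I+\iota K^0)w=\tilde R,\qquad\tilde R=\operatorname{sgn}(a_0(x))\,R. \tag{10}$$

*(ii) The sources.* Choose $\tilde R_k=-\epsilon^2(1+\iota_0x_k)$ for $k<m$, and $\tilde R_m=-2\epsilon^2(1+\iota_0x_m)$. Then
$$w_k=-\epsilon^2(1+o(1))\quad(k<m),\qquad w_m=-2\epsilon^2(1+o(1)).$$
We will in fact use $\delta$-paths with $\delta=\epsilon^3$, so these estimates also hold for $\dot\theta_k$. Thus all $\theta_k$ and $\theta_m-\theta_k$ decrease.

*(iii) The inner coordinates.* Let $q(\iota)=\prod_{k\le m}(1+\iota x_k)$. The functions $1$ and $\iota/(1+\iota x_k)$ span the rational functions with denominator $q$ and numerator of degree at most $m$. Since $m\ge\deg h_j$, we can choose $\tilde R_j$ and $B_{jk}$ for each driver so that, identically in $\iota$,
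$$\tilde R_j-\sum_kB_{jk}\frac{\iota\tilde R_k}{1+\iota x_k}=-(1+\iota_0x_j)\,h_j\Big(\frac{\iota-\iota_0}{\epsilon\iota'}\Big)\frac{q(\iota_0)}{q(\iota)}.$$
Set $B_{*k}=0$ and $\tilde R_*=-\epsilon^{3/2}(1+\iota_0x_*)$. By (9) and (10), the inner velocities are bounded, and for the drivers
$$w_j=-h_j(U(z))+o(1).$$

Define $\Psi(z)=\sum_\ell\Delta_\ell\ln\sigma(z_{j(\ell)}-\tau_\ell)$. Row $*$ of (3) reads
$$(K^0w)_*=\Big(x_*+\epsilon\sum_\ell\Delta_\ell\Big)w_*-\epsilon\sum_j\partial_j\Psi(z)\,(w_*-w_j).$$
Hence
$$\dot\theta_*=-\epsilon^{3/2}+\frac{\epsilon\iota_0}{1+\iota_0x_*}\,\frac{d}{dt}\Psi(z)+O(\epsilon^2). \tag{11}$$
In particular $\dot\theta_*=O(\epsilon)$, so $\dot z=h(U(z))+o(1)$. For small $\epsilon$, Lemma 2 applies. Both $z$ and $\Psi(z)$ stay bounded, and integrating (11) gives, for all four inner indices,
$$\theta_j(t)-\theta_j(0)=-\epsilon^{3/2}(1+o(1))\,t+O(1). \tag{12}$$

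*(iv) The target.* Set $R_n=\epsilon^{3/2}$. By (9),
$$\frac{\iota}{1+\iota x_n}=\kappa_0+\epsilon\kappa_1U(z)+o(\epsilon),\qquad\kappa_0=\frac{\iota_0}{1+\iota_0x_n},\quad\kappa_1=\frac{\iota'}{(1+\iota_0x_n)^2}\ne0.$$
Let $J$ be the first driver if $\kappa_1<0$, and the second otherwise. Since $w_J=-\dot z_J+O(\epsilon)$, the last row of (10) gives
$$\dot\theta_n=-\kappa_0\dot\theta_J+\epsilon\kappa_1U(z)\dot z_J+o(\epsilon).$$
By (7) and (12),
$$\theta_n(t)-\theta_n(0)\le-\epsilon|\kappa_1|c_0t+o(\epsilon)\,t+O(1).$$
The same bound holds for $\theta_n-\theta_m-\theta_J$, because $\theta_m$ and $\theta_J$ drift at rate $o(\epsilon)$.

Thus every form in (4) rises by at most a constant. The set $\{z\in O\}$ meets every $\Omega_L$, since the four inner coordinates can be lowered together without changing $z$. Confinement applies, and (5) gives $\hat\eta=O(\epsilon^{1/2})$ for all time. So (b) holds, a contradiction. $\square$

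### 4.4 Prescribed Schedules

It remains to let $\iota$ depend on time. Proposition 1 guarantees convergence whenever $\Lambda(t)=O(t)$. The exponent cannot be increased.

**Theorem 3** *For every $\epsilon>0$, there is a schedule with values in $\{1/2,1\}$ and $\Lambda(t)=O(t^{1+\epsilon})$ whose flow can be trapped, on six-state MDPs.*

**Proof:** Start the clock at $t=1$, and fix $1<q<2$. Use $\iota=1/2$ on the first half of each interval $[q^k,q^{k+1})$ and $\iota=1$ on the second half. Then $\Lambda(t)\le2t^{\ln2/\ln q}$, and the exponent tends to 1 as $q\to2$.

Let $\chi=-1$ on the first halves and $\chi=1$ on the second. Then $\int_1^t\chi\le0$. Each completed interval contributes $-(q-1)q^k/4$ to $-\int\iota\chi$, and a first half contributes $(q-1)q^k/4$. For $q^k\le t<q^{k+1}$, this gives
$$-\int_1^t\iota\chi\le\frac{1-(2-q)q^k}4\le\frac14-\frac{(2-q)t}8. \tag{13}$$

Take $n=3$, $m=1$, $J=2$, $\mathcal L=\{\ell^\circ\}$, $x_1=N_2(\ell^\circ)=1$ and $x_3=0$. Put
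$$\lambda=(2-q)/32,\qquad b=64/(2-q),\qquad R_3=1,\qquad-\lambda\le R_1<0.$$
The vector $w=(I+\iota K^0)^{-1}R$ has components
$$w_1=\frac{R_1}{1+\iota},\qquad w_2=\frac{R_2-\iota B_{21}w_1}{1+\iota},\qquad w_3=1-\iota b(w_1+w_2).$$
Choose $R_2$ and $B_{21}$ so that $w_2=\chi-\lambda$ at both values of $\iota$.

Along this field, $\theta_1$ and $\theta_2$ lie below linearly decreasing bounds. Since $w_1+w_2\ge\chi-2\lambda$, (13) gives
$$\theta_3(t)-\theta_3(1)\le b/4-3t.$$
Also $-(w_1+w_2)\le2$, so $\theta_3-\theta_1-\theta_2$ rises by at most $b/4-t$. All these bounds have negative slopes, and the slopes stay negative along $\delta$-paths for small $\delta$. Confinement applies. The bound (5) is $(2+b)|R_1|+\delta$, which can be made arbitrarily small. $\square$

## 5 Numerical Example

We evaluate one instance from the formulas above; no simulation is involved. Take the seven-state MDP of Lemma 1 with $\beta=10^{-4}$, $H=20$, and
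$$K^0=\begin{pmatrix}1&0&0\\8&1&0\\18&18&1\end{pmatrix},\qquad R=(-2,-4,2)^\top.$$
Substituting $(K^0,R)$ for $(K,\omega_0)$ gives the following directions.

| Method | $w_1$ | $w_2$ | $w_3$ | $w_3-w_1-w_2$ |
|---|---|---|---|---|
| NPG | $-2$ | $-4$ | $\mathbf{2}$ | $\mathbf{8}$ |
| NSG | $-1$ | $\mathbf{2}$ | $-8$ | $-9$ |
| gNG, $\iota=1/2$ | $-4/3$ | $\mathbf{8/9}$ | $\mathbf{4}$ | $\mathbf{40/9}$ |
| (NPG + NSG)/2 | $-3/2$ | $-1$ | $-3$ | $-1/2$ |

A positive entry points out of $\Omega_L$. The NPG and the NSG leave through different faces, and their average leaves through none.

On $\Omega_{25}$, (6) gives $\|K-K^0\|_\infty<2\cdot10^{-4}$ and $\|\omega_0-R\|_\infty<10^{-8}$. Since $\|(I+K^0)^{-1}\|_\infty=18.5$, the true averaged direction is within $0.02$ of $(-3/2,-1,-3)$ in each coordinate. The averaged method therefore stays in $\Omega_{25}$, where $\eta<0$, for all step sizes. The flows of the other three methods approach $\eta^+\ge1/12$ by Proposition 1.

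## 6 Summary

We showed that, for tabular policies with at least $n_0$ parameters, the gNG family of [4] cannot be enlarged among combination rules without losing global convergence. The only exceptions are scalar learning rates and constant weights $\iota>1$. For prescribed schedules, the critical growth exponent of the accumulated upward jump ratios is one.

These are worst-case results. The open sets that are trapped consist of nearly deterministic policies under which some states are very rare. Theorems 2 and 3 concern continuous time, and we did not compute $n_0$. It remains open whether adaptive weights can be safe when $3\le n<n_0$, and which rules converge if they may also inspect the reward gradient.
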